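# Admissible Powers in Mann-Type Subgradient Extragradient Rules: An Exact Bézout Criterion and Sharp Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a real Hilbert space, two Mann-type subgradient extragradient rules of Cui et al. find a solution of a pseudomonotone variational inequality that is fixed by countably many nonexpansive operators and by an asymptotically nonexpansive operator $S$. Step $n$ applies $S^n$, or $S$ itself when $S$ is nonexpansive. We determine which powers $S^{m_n}$ can be used instead, imposing their rate condition on $S^{m_n}$ and keeping their other hypotheses. The rules converge strongly to the hierarchical solution for all admissible data and parameters if and only if there is a $K$ such that, eventually, any $K$ consecutive exponents have greatest common divisor $1$ and an integer combination in $\{1,\dots,K\}$ with coefficients of modulus at most $K$. Otherwise a plane rotation defeats both rules whenever the viscosity weights decay slowly enough. The exponents $n$, $n^2+1$ and $2^n-1$ pass this test. The Fibonacci numbers, the primes and $\lfloor n^c\rfloor$ with noninteger $c>0$ do not. For prescribed weights we prove a quantitative sufficient condition, which the primes satisfy when the weights have order $1/n$. Examples in dimensions four and two show that its order is sharp.

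**Keywords:** Mann-type subgradient extragradient rule; asymptotically nonexpansive operator; variational inequality problem; Bézout identity; strong convergence

**MSC:** 47J25; 47H09; 47J20; 11J71

## 1. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $P_C$ be the metric projection onto a nonempty closed convex set $C\subset H$. We write $\mathrm{Fix}(S)$ for the fixed-point set of $S:H\to H$. Following Goebel and Kirk [1], $S$ is asymptotically nonexpansive if there are numbers $0\le\theta_n\to0$ with

$$\|S^nx-S^ny\|\le(1+\theta_n)\|x-y\|\quad\forall n\ge1,\ x,y\in H.$$

For $A:H\to H$, the variational inequality problem (VIP) asks for $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. We denote the set of such $u$ by $\mathrm{VI}(C,A)$. Korpelevich's extragradient method [2] uses two projections onto $C$ per step, and Censor, Gibali and Reich [3] replaced the second by a projection onto a half-space.

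Ceng and Shang [4] combined this method with fixed-point constraints. Cui et al. [5] then treated countably many nonexpansive operators $S_i$, merged into $W$-operators $W_n$, together with an asymptotically nonexpansive operator $S$. Their target is the solution of the hierarchical fixed-point problem (HFPP)

$$q^*=P_\Omega(\mathrm{Id}-\mu F+g)q^*,\qquad \Omega=\mathrm{VI}(C,A)\cap\mathrm{Fix}(S)\cap\bigcap_{i\ge1}\mathrm{Fix}(S_i),$$

where $F$ is strongly monotone and $g$ is a contraction. Algorithm 1 states their two rules with arbitrary positive integer exponents $m_n$.

---

**Algorithm 1** Mann-type subgradient extragradient rules (see [5] for $m_n=n$ and $m_n=1$)

**Initial Step:** Choose $l,\nu\in(0,1)$, $\gamma>0$ and $x_0,x_1\in H$. The first rule uses $(v_n,r_n)=(w_n,x_n)$ below, and the second uses $(v_n,r_n)=(x_n,u_n)$.

**Step 1.** Form
$$w_n=x_n+\epsilon_n(x_n-x_{n-1}),\quad u_n=(1-\sigma_n)v_n+\sigma_nW_nw_n,\quad y_n=P_C(u_n-\varsigma_nAu_n).$$
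Here $\varsigma_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which the resulting $y_n$ satisfies $\varsigma_n\|Au_n-Ay_n\|\le\nu\|u_n-y_n\|$.

**Step 2.** Let $q_n$ be the projection of $u_n-\varsigma_nAy_n$ onto $\{y:\langle u_n-\varsigma_nAu_n-y_n,y-y_n\rangle\le0\}$.

**Step 3.** Update
$$x_{n+1}=\alpha_ng(x_n)+\beta_nr_n+\big((1-\beta_n)\mathrm{Id}-\alpha_n\mu F\big)S^{m_n}q_n.$$

---

Under the hypotheses recalled in Section 3, Theorems 1 and 3 of [5] state, for $m_n=n$, that

$$x_n\to q^*\iff S^nx_n-S^{n+1}x_n\to0\ \text{ and }\ \sup_n\|x_n-x_{n-1}\|<\infty.\tag{1}$$

Theorems 2 and 4 of [5] take $m_n=1$ for nonexpansive $S$ and keep only the second condition.

We ask how far these two choices of exponents can be extended. Smaller exponents make a step cheaper, while larger ones help to meet the rate condition $\theta_{m_n}/\alpha_n\to0$. The closest earlier results concern the Mann iteration without viscosity. Schu [6] used consecutive powers to pass from $S^nx_n-x_n\to0$ to $Sx_n-x_n\to0$. Bruck, Kuczumow and Reich [7], and later Kozlowski [8], extended this argument to sequences in which the indices with $m_{n+1}=m_n+1$ have bounded gaps. That sufficient condition already excludes $m_n=n^2$. Recent work of Sulaver [9] relaxes a different ingredient of such schemes, the weights of the $W$-operators.

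Under the standing hypotheses of Section 3, we prove the following.

- The rules converge to $q^*$ for all admissible data and parameters exactly when $\{m_n\}$ has the *Bézout property* of Definition 2 (Theorem 2).
- For prescribed weights $\alpha_n$, the Bézout identities may become longer and have larger coefficients. It suffices that the cost of each identity, multiplied by the total weight of its block of indices, tends to zero (Theorem 1).
- This order is sharp in both the length and the coefficients (Theorem 3). In the example for the length, failure is caused by the interaction of the powers with a hyperplane $C\subset\mathbb R^4$.

The behavior of $\lambda^{m_n}$ on the unit circle, which drives our necessity proof, is also central to the theories of Jamison and rigidity sequences [10,11]. Our proof combines Baire's theorem with the positive-kernel method of Bohr and Jessen [12]. The four-dimensional example borrows the idea of turning a vector slowly by projections from [13,14].

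Section 2 collects definitions and known tools. Section 3 proves the criteria and their sharpness, Section 4 applies them to particular exponents, and Section 5 concludes.

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. An operator $A$ is pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. An operator $F$ is $\eta$-strongly monotone if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$.

**Definition 1** ([15]). Let $S_i:H\to H$ be nonexpansive, and let $\xi_i>0$ with $\sup_i\xi_i<1$. Put $U_{n,n+1}=\mathrm{Id}$ and $U_{n,i}=\xi_iS_iU_{n,i+1}+(1-\xi_i)\mathrm{Id}$ for $i=n,\dots,1$. The $n$th $W$-operator is $W_n=U_{n,1}$.

**Proposition 1** ([15]; [5, Propositions 1 and 2]). *Suppose that the $S_i$ have a common fixed point. Each $W_n$ is nonexpansive and fixes all such points. Moreover, $W_n$ converges uniformly on bounded sets to a nonexpansive $W$ with $\mathrm{Fix}(W)=\bigcap_i\mathrm{Fix}(S_i)$.*

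**Lemma 1** ([5, Lemma 8 and inequality (9)]). *If $A$ is pseudomonotone and $L$-Lipschitz, then $\min\{\gamma,\nu l/L\}\le\varsigma_n\le\gamma$ and, for $p\in\Omega$,*
$$\|q_n-p\|^2\le\|u_n-p\|^2-(1-\nu)\big(\|u_n-y_n\|^2+\|y_n-q_n\|^2\big).$$

**Lemma 2** (Minty's lemma; [5, Lemma 3]). *For continuous pseudomonotone $A$, a point $q\in C$ lies in $\mathrm{VI}(C,A)$ if and only if $\langle Ay,y-q\rangle\ge0$ for all $y\in C$.*

**Lemma 3** ([1]; [5, Lemma 5]). *Let $T:H\to H$ be asymptotically nonexpansive with a fixed point. Then $\mathrm{Fix}(T)$ is closed and convex. If $z_k\rightharpoonup q$ and $Tz_k-z_k\to0$, then $Tq=q$.*

Our criteria use the following notions.

**Definition 2.** The sequence $\{m_n\}$ has the *Bézout property* if there is an integer $K\ge1$ such that, for all sufficiently large $n$:

(B1) $\gcd(m_n,\dots,m_{n+K-1})=1$;

(B2) there are integers $c_j$ with $|c_j|\le K$ and $1\le\sum_{j=0}^{K-1}c_jm_{n+j}\le K$.

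An *interval* is a nonempty finite set of consecutive positive integers. For a finite set $J$ of indices, write $\alpha(J)=\sum_{n\in J}\alpha_n$, and likewise for other sequences. Let $\mathcal J_s$ be the family of intervals $J$ with $\min J\ge s$ and $\alpha(J)\le1$.

**Definition 3.** If $I$ is an interval with $\gcd\{m_j:j\in I\}=1$, its *$K$-cost* is

$$\rho_K(I)=\min\Big\{\sum_{j\in I}(1+c_j^2):\ c_j\in\mathbb Z,\ 1\le\sum_{j\in I}c_jm_j\le K\Big\}.$$

For other intervals put $\rho_K(I)=\infty$. The *upper $\alpha$-density* of $Z\subset\mathbb N$ is

$$\bar d_\alpha(Z)=\lim_{s\to\infty}\ \sup_{J\in\mathcal J_s}\alpha(Z\cap J).$$

## 3. Criteria of Strong Convergence and Their Sharpness

We call the data and parameters *admissible* if they satisfy the following standing hypotheses. These are the hypotheses of [5], with $\theta_{m_n}$ in place of $\theta_n$ in (ii).

- $S$ is asymptotically nonexpansive with sequence $\{\theta_n\}$, the $S_i$ and $W_n$ are as in Definition 1, and $\Omega\ne\emptyset$.
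- $A$ is pseudomonotone and Lipschitz on $H$, and $\|Au\|\le\liminf_k\|Az_k\|$ whenever $C\ni z_k\rightharpoonup u$.
- $g$ is a $\delta$-contraction, $F$ is $\eta$-strongly monotone and $\kappa$-Lipschitz, $0<\mu<2\eta/\kappa^2$, and $\delta<1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.

The parameters satisfy $\epsilon_n,\sigma_n\in[0,1]$, $\alpha_n,\beta_n>0$, $\alpha_n+\beta_n<1$, and:

(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $\epsilon_n=O(\alpha_n)$ and $\theta_{m_n}=o(\alpha_n)$;

(iii) $0<\liminf\sigma_n\le\limsup\sigma_n<1$;

(iv) $0<\liminf\beta_n\le\limsup\beta_n<1$.

Since $\kappa\ge\eta$, we have $\tau:=\mu\eta-\delta>0$. The operator $G=\mu F-g$ is Lipschitz and $\tau$-strongly monotone, and $\Omega$ is closed and convex. Hence the HFPP has a unique solution $q^*\in\Omega$, characterized by

$$\langle Gq^*,q-q^*\rangle\ge0\quad\forall q\in\Omega.\tag{2}$$

Let $\{x_n\}$ be generated by either rule. Put $b_n=\langle-Gq^*,x_n-q^*\rangle$ and

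$$D_n=\|x_{n+1}-x_n\|^2+\|S^{m_n}x_n-x_n\|^2+\|W_nx_n-x_n\|^2+\|u_n-x_n\|^2+\|y_n-x_n\|^2.$$

**Lemma 4.** *There is $\chi>0$ such that $\Phi_n=\|x_n-q^*\|^2+\chi\|x_n-x_{n-1}\|^2$ is bounded and satisfies*

$$\Phi_{n+1}\le(1-\tau\alpha_n)\Phi_n+2\alpha_nb_n-\chi D_n+o(\alpha_n).\tag{3}$$

**Proof.** Take $q^*$ as the origin, and let $n$ be large. Write

$$e_n=\|x_n-x_{n-1}\|,\quad N_n=1+\|x_n\|+e_n,\quad R_n=\|x_n\|+\epsilon_ne_n,$$
$$z_n=S^{m_n}q_n,\quad \tilde x_n=\beta_nr_n+(1-\beta_n)z_n,$$
$$\Delta_n=\|v_n-W_nw_n\|^2+\|u_n-y_n\|^2+\|y_n-q_n\|^2+\|r_n-z_n\|^2.$$

Both $v_n$ and $W_nw_n$ have norm at most $R_n$. Thus

$$\|u_n\|^2\le R_n^2-\sigma_n(1-\sigma_n)\|v_n-W_nw_n\|^2,\qquad\|r_n\|\le R_n.$$

We also have $\|z_n\|\le(1+\theta_{m_n})\|q_n\|$ and

$$\|\tilde x_n\|^2=\beta_n\|r_n\|^2+(1-\beta_n)\|z_n\|^2-\beta_n(1-\beta_n)\|r_n-z_n\|^2.$$

Lemma 1 and (ii)–(iv) therefore give a constant $c>0$ with

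$$\|\tilde x_n\|^2\le R_n^2-c\Delta_n+o(\alpha_n)N_n^2.\tag{4}$$

Next, $x_{n+1}=\tilde x_n+\alpha_nh_n$, where $h_n=g(x_n)-\mu Fz_n$ has norm $O(N_n)$. Starting from $\|w_n-x_n\|=O(\alpha_nN_n)$, the triangle inequality shows successively that

$$v_n,\ W_nw_n,\ W_nx_n,\ u_n,\ y_n,\ q_n,\ r_n,\ z_n,\ S^{m_n}x_n,\ \tilde x_n,\ x_{n+1}$$

all lie within $O(\sqrt{\Delta_n}+\alpha_nN_n)$ of $x_n$. Consequently $D_n=O(\Delta_n+\alpha_n^2N_n^2)$, and

$$\langle h_n,\tilde x_n\rangle=-\langle Gx_n,x_n\rangle+O\big(N_n\sqrt{\Delta_n}+\alpha_nN_n^2\big).$$

Strong monotonicity gives $-\langle Gx_n,x_n\rangle\le-\tau\|x_n\|^2+b_n$. Expand $\|\tilde x_n+\alpha_nh_n\|^2$, use (4), and bound the term $O(\alpha_nN_n\sqrt{\Delta_n})$ by $\frac c2\Delta_n+O(\alpha_n^2N_n^2)$. For some $\chi>0$ this yields

$$\|x_{n+1}\|^2\le R_n^2-2\tau\alpha_n\|x_n\|^2+2\alpha_nb_n-2\chi D_n+o(\alpha_n)N_n^2.$$

Since $R_n^2\le\|x_n\|^2+\frac\chi2e_n^2+O(\alpha_n^2N_n^2)$, $e_{n+1}^2\le D_n$ and $N_n^2=O(1+\Phi_n)$, we obtain

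$$\Phi_{n+1}\le(1-2\tau\alpha_n)\Phi_n+2\alpha_nb_n-\chi D_n+o(\alpha_n)(1+\Phi_n).$$

This implies (3). Finally, $2b_n\le\frac\tau2\Phi_n+O(1)$, so $\Phi_{n+1}\le(1-\frac\tau2\alpha_n)\Phi_n+O(\alpha_n)$. Boundedness follows by induction. □

The next lemma is a subsequence version of an argument in [5, Lemma 10].

**Lemma 5.** *If $n_k\to\infty$, $D_{n_k}\to0$ and $x_{n_k}\rightharpoonup q$, then $q\in\mathrm{VI}(C,A)\cap\bigcap_{i\ge1}\mathrm{Fix}(S_i)$.*

**Proof.** Proposition 1 gives $Wx_{n_k}-x_{n_k}\to0$, so $q\in\mathrm{Fix}(W)$ by Lemma 3. Also $y_{n_k}\rightharpoonup q$, so $q\in C$. If $Aq=0$, we are done. Otherwise $\liminf\|Ay_{n_k}\|>0$.

Fix $y\in C$. The projection inequality gives $\varsigma_n\langle Au_n,y-y_n\rangle\ge\langle u_n-y_n,y-y_n\rangle$. By Lemma 1 and the Lipschitz continuity of $A$,

$$t_k:=\max\{0,-\langle Ay_{n_k},y-y_{n_k}\rangle\}\to0.$$

The points $y^k=y+t_kAy_{n_k}/\|Ay_{n_k}\|^2$ converge to $y$ and satisfy $\langle Ay_{n_k},y^k-y_{n_k}\rangle\ge0$. Pseudomonotonicity gives $\langle Ay^k,y^k-y_{n_k}\rangle\ge0$. In the limit $\langle Ay,y-q\rangle\ge0$, and Lemma 2 applies. □

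We now turn an integer relation between exponents into a residual estimate. Put $\Lambda=1+\sup_k\theta_k$.

**Lemma 6.** *Let $I$ be an interval, and let $a=\sum_{j\in I}c_jm_j\ge0$ with $c_j\in\mathbb Z$. Then*

$$\|S^ax_n-x_n\|^2\le81\Lambda^2\,D(I)\sum_{j\in I}(1+c_j^2)\quad\forall n\in I.$$

**Proof.** We use the standard metric $\mathsf d(x,y)=\sup_{k\ge0}\|S^kx-S^ky\|$. It satisfies $\|x-y\|\le\mathsf d(x,y)\le\Lambda\|x-y\|$ and makes $S$ nonexpansive. For integers $a,b\ge0$, the functions $f_a(x)=\mathsf d(S^ax,x)$ therefore satisfy

$$f_{a+b}\le f_a+f_b,\qquad f_a\le f_{a+b}+f_b,\qquad |f_a(x)-f_a(y)|\le2\Lambda\|x-y\|.\tag{5}$$

First suppose that all $c_j\ge0$, and put $a_i=\sum_{j\in I,\,j\le i}c_jm_j$. By (5),

$$f_{a_i}(x_{i+1})\le f_{a_{i-1}}(x_i)+\Lambda(2+c_i)\sqrt{D_i}\quad\forall i\in I.$$

Sum over $I$, and then use (5) to move from $x_{\max I+1}$ back to $x_n$. This gives $f_a(x_n)\le\Lambda\sum_{j\in I}(4+c_j)\sqrt{D_j}$.

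In general, apply this bound separately to the positive and negative parts of $(c_j)$. The second inequality in (5) gives

$$f_a(x_n)\le\Lambda\sum_{j\in I}(8+|c_j|)\sqrt{D_j}.$$

Since $8+|c_j|\le9\sqrt{1+c_j^2}$, the Cauchy–Schwarz inequality finishes the proof. □

**Theorem 1.** *Let the data and parameters be admissible, and let $\{x_n\}$ be generated by either rule.*

*(a) Suppose that for every $\varepsilon>0$ there are an integer $K$ and pairwise disjoint intervals $I_1,I_2,\dots$ with*

$$\rho_K(I_k)\,\alpha(I_k)\to0,\qquad\bar d_\alpha\Big(\mathbb N\setminus\bigcup_kI_k\Big)\le\varepsilon.\tag{6}$$

*Then $x_n\to q^*$.*

*(b) For arbitrary exponents, $x_n\to q^*$ if and only if $S^{m_n}x_n-S^{m_n+1}x_n\to0$.*

**Proof.** By Lemma 4, $B=\sup_n|b_n|$ is finite. Put $\Gamma_n=2\alpha_nb_n-\chi D_n$.

**Claim 1.** Convergence to $q^*$ follows from

$$\limsup_{s\to\infty}\ \sup_{J\in\mathcal J_s}\Gamma(J)\le0.\tag{7}$$

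Indeed, summing (3) and using (7), we get

$$\Phi_t+\tau\sum_{n=s}^{t-1}\alpha_n\Phi_n\le\Phi_s+o(1)\quad(s\to\infty),\tag{8}$$

uniformly over $t>s$ with $\alpha([s,t))\le1$. For each large $t$, choose $s$ with $\frac12\le\alpha([s,t))\le1$. This is possible by (i), and $s\to\infty$ with $t$.

Applying (8) to $[n,t)$ shows that $\Phi_n\ge\Phi_t-o(1)$, uniformly for $s\le n<t$. Substituting this in (8) gives $(1+\tau/2)\Phi_t\le\Phi_s+o(1)$. As $\{\Phi_n\}$ is bounded, $\limsup\Phi_n=0$.

**Claim 2.** For every $K$ and $\varepsilon>0$ there is $M$ such that

$$b_n\le\varepsilon+M\rho_K(I)D(I)\tag{9}$$

whenever $I$ is an interval with $\min I\ge M$ and $\rho_K(I)<\infty$, and $n\in I$.

Suppose not. Since $\{b_n\}$ is bounded, there are intervals $I'_k$ and indices $n_k\in I'_k$ with

$$\min I'_k\to\infty,\qquad\rho_K(I'_k)D(I'_k)\to0,\qquad b_{n_k}>\varepsilon.$$

Pass to a subsequence along which $x_{n_k}\rightharpoonup q$ and the minimizing relations in Definition 3 all have the same value $d\in\{1,\dots,K\}$. Lemma 6 gives $S^dx_{n_k}-x_{n_k}\to0$. Hence $S^dq=q$, by Lemma 3 applied to $S^d$.

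Let $e$ be the least period of $q$, and suppose that $e>1$. The exponents in $I'_k$ have greatest common divisor $1$, so some $j_k\in I'_k$ satisfies $e\nmid m_{j_k}$. Along a further subsequence, $m_{j_k}\equiv r\pmod e$ for a fixed $0<r<e$.

Since $|I'_k|+1\le\rho_K(I'_k)$, Lemma 6 with the single coefficient $c_{j_k}=1$ gives $S^{m_{j_k}}x_{n_k}-x_{n_k}\to0$. Therefore

$$\|x_{n_k}-S^rq\|\le o(1)+(1+\theta_{m_{j_k}})\|x_{n_k}-q\|=\|x_{n_k}-q\|+o(1).$$

On the other hand, weak convergence gives

$$\|x_{n_k}-S^rq\|^2-\|x_{n_k}-q\|^2\to\|q-S^rq\|^2.$$

Thus $S^rq=q$, contrary to the minimality of $e$. So $Sq=q$, and $q\in\Omega$ by Lemma 5. Now (2) gives $\lim b_{n_k}\le0$, a contradiction.

**Claim 3.** Assertion (a) holds.

Fix $\varepsilon$, take $K$ and $I_k$ as in (6), and take $M$ as in (9). For all large $k$,

$$\Gamma(I_k)\le2\varepsilon\alpha(I_k)+\big(2M\rho_K(I_k)\alpha(I_k)-\chi\big)D(I_k)\le2\varepsilon\alpha(I_k).$$

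An interval $J\in\mathcal J_s$ consists of whole blocks $I_k$, parts of at most two further blocks, and uncovered indices. Since $\alpha(I_k)\to0$, the last two kinds of indices have total weight at most $2\varepsilon$ when $s$ is large. Hence $\Gamma(J)\le2\varepsilon+4B\varepsilon$. As $\varepsilon$ is arbitrary, (7) follows.

**Claim 4.** Assertion (b) holds.

Necessity follows from $\|S^{m_n}x_n-S^{m_n+1}x_n\|\le2\Lambda\|x_n-q^*\|$. Conversely, the condition in (b) gives

$$\|Sx_n-x_n\|\le(1+\Lambda)\sqrt{D_n}+o(1).$$

By Lemmas 3 and 5 and by (2), $\limsup b_{n_k}\le0$ along every subsequence with $D_{n_k}\to0$. As in Claim 2, for each $\varepsilon>0$ there is $M$ with $b_n\le\varepsilon+MD_n$ for $n\ge M$. Thus $\Gamma_n\le2\varepsilon\alpha_n$ eventually, which gives (7). □

We turn to necessity. The next lemma extracts a single rotation from the failure of the Bézout property. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|_{\mathbb T}$ be the distance to the nearest integer.

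**Lemma 7.** *If $\{m_n\}$ lacks the Bézout property, there are $\omega\in\mathbb T\setminus\{0\}$ and intervals $J_k$ with $|J_k|=k$, $\max J_k<\min J_{k+1}$ and*

$$\|m_n\omega\|_{\mathbb T}<1/k\quad\forall n\in J_k.$$

**Proof.** For $K\ge2$, consider the closed set

$$X_K=\Big\{\omega\in\mathbb T:\ \max_{0\le j<K}\|m_{n+j}\omega\|_{\mathbb T}\ge1/K\ \ \forall n\ge K\Big\}.$$

Any $\omega\ne0$ outside all the $X_K$ has the required intervals. We assume that the $X_K$ cover $\mathbb T\setminus\{0\}$ and derive the Bézout property.

By Baire's theorem, some $X_K$ contains an arc $U$ of length $|U|>0$. The triangular function $\phi(\omega)=\max\{0,1-K\|\omega\|_{\mathbb T}\}$ has Fourier coefficients

$$a_0=\frac1K,\qquad a_c=\frac{K\sin^2(\pi c/K)}{\pi^2c^2}\ge0\quad(c\ne0),\qquad\sum_{c\in\mathbb Z}a_c=1.$$

Choose an integer $M$ with

$$K\sum_{|c|>M}a_c+\frac1M<K^{-K}|U|.\tag{10}$$

Fix $n\ge K$. For $\mathbf c\in\mathbb Z^K$, write $d(\mathbf c)=\sum_{j=0}^{K-1}c_jm_{n+j}$. The product $\prod_{j=0}^{K-1}\phi(m_{n+j}\omega)$ vanishes on $U$. Integrating its absolutely convergent expansion gives

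$$0=\sum_{\mathbf c\in\mathbb Z^K}a_{c_0}\cdots a_{c_{K-1}}\int_Ue^{2\pi i\,d(\mathbf c)\omega}\,d\omega.$$

The terms with $d(\mathbf c)=0$ are nonnegative, and $\mathbf c=0$ alone contributes $K^{-K}|U|$. The terms with $\max_j|c_j|>M$ have total modulus at most $K\sum_{|c|>M}a_c$. Those with $|d(\mathbf c)|>M$ have total modulus at most $1/M$.

By (10), there must be a vector $\mathbf c$ with $\max_j|c_j|\le M$ and $1\le|d(\mathbf c)|\le M$. After a change of sign, this is a relation of the form (B2), with bounds independent of $n$.

Any common prime divisor $p$ of $m_n,\dots,m_{n+K-1}$ divides $d(\mathbf c)$, so $p\le M$. For each prime $p\le M$, choose $K_p$ with $1/p\in X_{K_p}$. Then, eventually, any $K_p$ consecutive exponents include a nonmultiple of $p$. Both (B1) and (B2) now hold with the maximum of $K$, $M$ and these finitely many $K_p$. □

All our counterexamples have one form. A *test problem* consists of a finite-dimensional space $H$, an orthogonal operator $S$ with $\mathrm{Fix}(S)=\{0\}$, a linear subspace $C$ and a vector $h$, together with

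$$A=0,\qquad S_i=F=\mathrm{Id},\qquad\mu=1,\qquad g\equiv h,\qquad\theta_n=0.$$

These data are admissible, and $\Omega=\{q^*\}=\{0\}$. Put $T_n=\beta_n\mathrm{Id}+(1-\beta_n)S^{m_n}P_C$.

**Lemma 8.** *Consider a test problem with admissible parameters. Suppose that there are unit vectors $\psi_n$ with $\langle h,\psi_n\rangle\ge1$ and intervals $J_k$ such that*

$$\min J_k\to\infty,\qquad\inf_k\alpha(J_k)>0,\qquad\sum_{n\in J_k}\|T_n^*\psi_{n+1}-\psi_n\|=O(\alpha(J_k)).$$

*Then neither rule converges to $0$, whatever the starting points.*

**Proof.** Here $W_n=\mathrm{Id}$ and $q_n=y_n=P_Cu_n$. Both $u_n$ and $r_n$ lie within $\epsilon_n\|x_n-x_{n-1}\|$ of $x_n$. Hence

$$x_{n+1}=T_nx_n+\alpha_nh+O\big(\alpha_n(\|x_n\|+\|x_{n-1}\|)\big).\tag{11}$$

If $x_n\to0$, then

$$\langle x_{n+1},\psi_{n+1}\rangle-\langle x_n,\psi_n\rangle\ge(1-o(1))\alpha_n-\|x_n\|\,\|T_n^*\psi_{n+1}-\psi_n\|.$$

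Summing over $J_k$ gives $o(1)\ge(1-o(1))\alpha(J_k)$, a contradiction. □

**Theorem 2.** *Fix either rule and a sequence $\{m_n\}$ of positive integers. The following are equivalent:*

*(a) $\{m_n\}$ has the Bézout property.*

*(b) In every real Hilbert space, $x_n\to q^*$ for all admissible data and parameters and all starting points.*

*If (a) fails, there are a test problem with $C=H=\mathbb R^2$ and $S$ a rotation, and a positive nonincreasing sequence $\underline\alpha_n\to0$, with the following property. For all admissible parameters with $\liminf\alpha_n/\underline\alpha_n>0$, and all starting points, $x_n\not\to q^*$.*

**Proof.** Assume (a), and partition $\mathbb N$ into intervals $I_k$ of length $K$. Eventually $\rho_K(I_k)\le K(1+K^2)$, while $\alpha(I_k)\to0$. Theorem 1(a) gives (b).

If (a) fails, take $\omega$ and $J_k$ from Lemma 7. Set $\underline\alpha_n=1/k$ for $\max J_{k-1}<n\le\max J_k$, where $\max J_0:=0$. Identify $\mathbb R^2$ with $\mathbb C$, and put $Sz=e^{2\pi i\omega}z$ and $h=\psi_n=1$. Then

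$$\sum_{n\in J_k}|T_n^*1-1|\le\sum_{n\in J_k}2\pi\|m_n\omega\|_{\mathbb T}\le2\pi.$$

If $\liminf\alpha_n/\underline\alpha_n>0$, then $\inf_k\alpha(J_k)>0$, and Lemma 8 applies. Such admissible parameters exist: take $\alpha_n=\underline\alpha_n/3$, $\beta_n=\sigma_n=1/2$ and $\epsilon_n=0$. □

The cost $\rho_K(I)$ is the sum of a length term $|I|$ and a coefficient term $\sum c_j^2$. Each enters (6) with the correct order.

**Theorem 3.** *Fix any admissible parameter sequences, with $\theta_n=0$.*

*(a) Let $I_1,I_2,\dots$ be consecutive intervals partitioning $\mathbb N$, with $\liminf|I_k|\alpha(I_k)>0$. There are strictly increasing exponents with $\rho_1(I_k)\le|I_k|+5$ for all large $k$, and a test problem in $\mathbb R^4$ with $C$ a hyperplane, for which neither rule converges to $q^*$ from any starting points. If also $\alpha(I_k)\to0$, the same exponents give convergence to $q^*$ for every test problem with $C=H$.*

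*(b) Let $I_k=\{2k-1,2k\}$, and let $B_k$ be positive integers with $\liminf B_k^2\alpha(I_k)>0$. There are strictly increasing exponents with $\rho_1(I_k)\le B_k^2+3$, and a test problem in $\mathbb R^2$ with $C$ a line, for which neither rule converges to $q^*$ from any starting points.*

**Proof.** (a) Regard $H=\mathbb C^2$ as a real space. Let $S=\mathrm{diag}(\lambda_1,\lambda_2)$, where $\lambda_1=e^{2\pi i\sqrt2}$ and $\lambda_2=e^{2\pi i\sqrt3}$. By Kronecker's theorem, every tail of $\{S^m\}$ is dense in the group $\mathcal G$ of diagonal unitary matrices.

Let $C$ be the real span of the orthonormal vectors

$$e_1=(1,0),\qquad e_2=(0,1),\qquad f=(i,i)/\sqrt2,$$

and put $h=e_1+e_2+f$. Let $Z_1=\mathrm{diag}(i,0)$ and $Z_2=\mathrm{diag}(0,i)$. The operators $Q_j=\sqrt2P_CZ_j$ satisfy

$$Q_je_j=f,\qquad Q_jf=-e_j\qquad(j=1,2).\tag{12}$$

Since $\alpha_n\to0$, the hypothesis forces $|I_k|\to\infty$. Up to the end of the last block of length less than $6$, set $m_n=n$ and $\psi_n=e_1$.

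Consider a later block $I_k$, of length $\ell$. We use its $\ell$ transitions $\psi_n\mapsto\psi_{n+1}$ as follows:

1. Pause for one step at $e_1$.
2. Move along quarter circles from $e_1$ to $f$ and from $f$ to $e_2$.
3. Pause for one step at $e_2$.
4. Return along the same arcs to $e_1$.

Each of the four arc traversals uses at least $\lfloor(\ell-2)/4\rfloor$ equal steps. On these arcs, $\|\psi_n\|=1$ and $\langle h,\psi_n\rangle\ge1$.

We now choose the exponents. By compactness and translation invariance of $\mathcal G$, there is an integer $R$ such that any $R$ consecutive powers of $S^{-1}$ are $\ell^{-2}$-dense in $\mathcal G$. Choose $N>\ell R$, larger than all earlier exponents, with

$$|\lambda_1^N-1|\le\ell^{-2},\qquad|\lambda_2^{2N+1}-1|\le\ell^{-2}.$$

Assign $N$ to the pause at $e_1$ and $2N+1$ to the pause at $e_2$. The identity $(2N+1)-2N=1$ gives $\rho_1(I_k)\le\ell+5$. Since

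$$T_n^*=\beta_n\mathrm{Id}+(1-\beta_n)P_CS^{-m_n},$$

both pauses satisfy $\|T_n^*\psi_{n+1}-\psi_n\|\le\ell^{-2}$.

For a step on the arc joining $e_j$ and $f$, (12) gives

$$\psi_n=(\cos t)\psi_{n+1}+(\sin t)Q_j\psi_{n+1}\quad\text{for some }t=O(1/\ell).$$

Choose $m_n$ among the $R$ integers following $m_{n-1}$ so that

$$\Big\|S^{-m_n}-\exp\Big(\frac{\sqrt2\,t}{1-\beta_n}Z_j\Big)\Big\|\le\ell^{-2}.$$

The exponents increase strictly because $N>\ell R$. By (iv),

$$T_n^*\psi_{n+1}=\psi_{n+1}+tQ_j\psi_{n+1}+O(\ell^{-2})=\psi_n+O(\ell^{-2}).$$

Thus, with constants independent of $k$,

$$\sum_{n\in I_k}\|T_n^*\psi_{n+1}-\psi_n\|=O(1/|I_k|)=O(\alpha(I_k)).$$

Lemma 8 applies to unions of consecutive blocks of total weight at least $1$. This proves the failure of convergence.

Now suppose that $\alpha(I_k)\to0$, and consider any test problem with $C=H$. The $T_n$ are then commuting normal contractions. For each complex eigenvalue $\lambda$ of $S$, one of $|\lambda^N-1|$ and $|\lambda^{2N+1}-1|$ is at least $|\lambda-1|/3>0$. Also

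$$|\beta+(1-\beta)z|^2=1-\beta(1-\beta)|1-z|^2\quad\text{for }|z|=1.$$

Hence $\|\prod_{n\in I_k}T_n\|\le1-c$ for some $c>0$ and all large $k$. By (11) and the boundedness of $\{x_n\}$,

$$\|x_{\min I_{k+1}}\|\le(1-c)\|x_{\min I_k}\|+O(\alpha(I_k)).$$

Within $I_k$ the norm can increase by at most $O(\alpha(I_k))$. Therefore $x_n\to0$.

(b) Take $H=\mathbb C$, $C=\mathbb R$, $Sz=e^iz$ and $h=\psi_n=1$. Choose $N_k$, larger than all earlier exponents, within $B_k^{-2}$ of $-1/B_k$ modulo $2\pi$. Set

$$m_{2k-1}=N_k,\qquad m_{2k}=B_kN_k+1.$$

Then $\rho_1(I_k)\le B_k^2+3$, and both exponents lie within $2/B_k$ of $2\pi\mathbb Z$. For $n\in I_k$,

$$|T_n^*1-1|=(1-\beta_n)(1-\cos m_n)\le2B_k^{-2}=O(\alpha(I_k)).$$

Lemma 8 applies as in (a). □

These theorems compare with the earlier results in three respects.

(i) Both $m_n=n$ and $m_n=1$ have the Bézout property. Thus the conditions on the iterates in (1), and in all four theorems of [5], hold automatically. For general exponents, the increments are still bounded, and the analogue of the first condition in (1) is automatic for all admissible data and parameters exactly under the Bézout property.

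(ii) The bounded-gap condition of [7,8] is the special case of Definition 2 that uses only the relation $m_{n+1}-m_n=1$. For the present rules, Theorem 2 replaces it by a necessary and sufficient condition.

(iii) For $\alpha_n\asymp1/n$, relations as in (B1) and (B2), with bounded value and bounded $\sum c_j^2$, may be spread over $o(\sqrt n)$ steps. For any fixed $\varepsilon>0$, spreading them over about $\varepsilon\sqrt n$ steps can destroy convergence. Test problems with $C=H$ do not detect the failure constructed in Theorem 3(a).

## 4. Applicability of the Criteria

We decide the Bézout property for several natural sequences. By Theorem 2, this decides whether they give convergence for all admissible data and parameters.

**Example 1** (Growth of the exponents). *A nondecreasing sequence with the Bézout property is identically $1$ or satisfies $\liminf m_n/n>0$.*

Indeed, once $m_n\ge2$, condition (B1) forces $m_{n+K}\ge m_n+1$ for large $n$. Thus the choice $m_n=n$ in [5] has the least possible order among unbounded nondecreasing sequences that work for all admissible data and parameters.

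Without monotonicity there is no such restriction: $m_{2k-1}=N_k$, $m_{2k}=N_k+1$ works for any positive integers $N_k$. Given any $S$ and $\{\alpha_n\}$, sufficiently large $N_k$ also ensure $\theta_{m_n}=o(\alpha_n)$.

**Example 2** (Linear recurrences). *Let $\{m_n\}$ satisfy a monic linear recurrence with constant integer coefficients, and let $P$ be its minimal polynomial. The Bézout property holds if and only if $P$ vanishes at a root of unity and no prime divides all sufficiently late terms.*

**Proof.** Let $\mathsf E$ be the shift on sequences. By Gauss's lemma, $P\in\mathbb Z[X]$.

Suppose that the two conditions hold, and write $P=\Psi Q$ with $\Psi$ cyclotomic. The integer sequence $Q(\mathsf E)m$ is nonzero by minimality, and periodic because $\Psi(\mathsf E)$ annihilates it. This gives (B2), and leaves only finitely many primes that could divide a whole block. Modulo each of them, $\{m_n\}$ is eventually periodic and not eventually zero. Enlarging $K$ gives (B1).

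Conversely, (B1) gives the condition on primes. By (B2) and the pigeonhole principle, there are $Q\in\mathbb Z[X]$ and $d\ne0$ with $(Q(\mathsf E)m)_n=d$ infinitely often. The Skolem–Mahler–Lech theorem [16] states that a linear recurrence sequence over $\mathbb Q$ with infinitely many zeros vanishes on an infinite arithmetic progression. Hence $(Q(\mathsf E)m)_{a+bk}=d$ for some $a,b\ge1$ and all $k\ge0$.

Let $\lambda_j$ be the roots of $P$, with multiplicity. Since $P$ divides $\prod_j(X^b-\lambda_j^b)$, this product annihilates $Q(\mathsf E)m$. Evaluating at the index $a$ gives $d\prod_j(1-\lambda_j^b)=0$. □

For instance, $n^2+1$ and $2^n-1$ have the Bézout property. The Fibonacci numbers and $2^n+3^n$ do not, although consecutive terms are coprime in both cases. Adding $1$ to every Fibonacci number restores the property.

**Example 3** (Fractional powers). *For $c>0$, the sequence $m_n=\lfloor n^c\rfloor$ has the Bézout property if and only if $c$ is an integer.*

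**Proof.** The integer case follows from Example 2. Otherwise put $s=\lfloor c\rfloor$ and fix $K$. Uniformly for $0\le j<K$,

$$(n+j)^c=\sum_{i=0}^s\binom ci n^{c-i}j^i+o(1).$$

The higher-order Fejér theorem [17, Chapter 1, Section 3] states that $f(n)$ is equidistributed modulo $1$ if, for some $k\ge1$, the derivative $f^{(k)}(x)$ eventually tends monotonically to $0$ and $x|f^{(k)}(x)|\to\infty$. It applies to every nonzero integer combination of the functions $\binom cix^{c-i}$, $0\le i\le s$. By Weyl's criterion, their values at the integers are jointly equidistributed.

Put $\varepsilon=1/(4(s+1)K^s)$. For infinitely many $n$, all their fractional parts lie in $(\varepsilon,2\varepsilon)$. For large such $n$,

$$m_{n+j}=\sum_{i=0}^sa_i(n)j^i\quad(0\le j<K),\qquad a_i(n)=\Big\lfloor\binom cin^{c-i}\Big\rfloor.$$

Any combination in (B2) is therefore a combination of the $a_i(n)$ with bounded integer coefficients. Since $a_s(n)\to\infty$ and $a_i(n)/a_{i+1}(n)\to\infty$ for $i<s$, it is either zero or larger than $K$ in modulus. So (B2) fails. □

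**Example 4** (Primes). *Let $m_n=p_n$ be the $n$th prime. This sequence lacks the Bézout property. Nevertheless, both rules converge strongly to $q^*$ for all admissible data and parameters with $\alpha_n\asymp1/n$.*

**Proof.** Fix $K$, put $a=K+1$, and choose a prime $q>a(K^2+1)$. By Shiu's theorem [18], every reduced residue class contains arbitrarily long strings of consecutive primes. Hence there are infinitely many $n$ with

$$p_n\equiv\dots\equiv p_{n+K-1}\equiv a\pmod q.$$

A value $d$ as in (B2) would satisfy $d\equiv at\pmod q$ for an integer $|t|\le K^2$. Since $|d-at|<q$, we would have $d=at$. This contradicts $1\le d<a$.

Now let $\alpha_n\asymp1/n$, and fix $T\ge1$. For large $N=2^i$, divide $[N,2N)$ into intervals of length $\ell=2^{\lfloor i/4\rfloor}$. Keep those intervals $I$ for which

$$p_{\max I}-p_{\min I}\le Y:=T\ell\log N.$$

Chebyshev's bound $p_{2N}=O(N\log N)$ shows that only $O(N/T)$ indices are discarded. An interval of weight at most $1$ meets boundedly many dyadic ranges. The discarded set therefore has upper $\alpha$-density $O(1/T)$.

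In a retained interval, let $d_0$ be the least gap between consecutive primes, and let $d$ be the greatest common divisor of the gaps. Then $d\le d_0\le2T\log N$, and all $\ell$ primes lie in one reduced class modulo $d$.

The Brun–Titchmarsh inequality [19] bounds the number of primes in a reduced class modulo $d$, in a real interval of length $y>d$, by $2y/(\varphi(d)\log(y/d))$. Here $\varphi$ is Euler's function. Taking $y=2Y$ gives

$$\varphi(d)\le\frac{4T\log N}{\log\ell}\le20T$$

for large $N$. Thus $d\le K$ for some $K$ depending only on $T$.

The gaps generate the group $d\mathbb Z/d_0\mathbb Z$, which has at most $d_0$ elements. Hence $d$ is a sum of at most $d_0$ gaps, repetitions allowed, minus $td_0$ for an integer $|t|\le Y$. Writing each gap as a difference of primes gives

$$d=\sum_{j\in I}c_jp_j,\qquad\sum_{j\in I}|c_j|\le4Y.$$

The primes in $I$ have greatest common divisor $1$, so

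$$\rho_K(I)\alpha(I)\le(\ell+16Y^2)\,O(\ell/N)=O\big(T^2N^{-1/4}\log^2N\big)\to0.$$

Since $T$ is arbitrary, Theorem 1(a) applies. □

In particular, prime exponents can be used with the weights $\alpha_n=1/(3(n+1))$ from [5, Section 4], although they fail for a plane rotation when the weights decay slowly enough.

## 5. Conclusions

Under the hypotheses of [5], with the rate condition imposed on $S^{m_n}$, the Bézout property describes exactly the exponents for which the two rules converge for all admissible data and parameters. It decides the question for all integer linear recurrences, for fractional powers and for the primes.

For prescribed weights, condition (6) is sufficient, and Theorem 3 shows that the limit zero in it cannot be replaced by any positive bound. We do not claim that (6) is necessary for each individual pair $\{m_n\},\{\alpha_n\}$. Finding an exact condition of that kind remains open. By Theorem 3(a), it must account for the interaction between the powers of $S$ and the constraint set.
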